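# Super-efficiency of unrolled dictionary learning before support identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Unrolled dictionary learning differentiates through $N$ iterations of a sparse coding algorithm, while alternating minimization (AM) only uses the last iterate. The unrolled gradient is known to be more accurate once the support of the Lasso solution has been identified. Its advantage at smaller depths has been observed but not explained. We determine this advantage for ISTA with large Gaussian dictionaries, where a positive fraction of the support is wrong at every fixed depth. If the AM gradient has error $\varepsilon$, the unrolled gradient has error $\varepsilon^{3/2+o(1)}$, whatever the redundancy, sparsity, noise level and regularization. The exponent is exact, and neither truncation nor implicit differentiation improves it. Back-propagating through half of the layers is necessary and sufficient to reach it. For the component of the gradient that moves the dictionary towards the ground truth, the error is at most $\varepsilon^{2-o(1)}$.

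## 1 Introduction

Dictionary learning looks for atoms in which signals have sparse representations (Olshausen & Field, 1997; Mairal et al., 2009). In its Lasso form, a signal $\mathbf y\in\mathbb R^m$ and a dictionary $\mathbf D\in\mathbb R^{m\times n}$ are assigned the loss

$$G(\mathbf D)=\min_{\mathbf z}F(\mathbf z,\mathbf D),\qquad F(\mathbf z,\mathbf D)=\tfrac12\|\mathbf D\mathbf z-\mathbf y\|^2+\lambda\|\mathbf z\|_1 .\tag{1}$$

In practice, the minimizer $\mathbf z^*$ is replaced by the output $\mathbf z_N$ of $N$ steps of an algorithm such as ISTA (Daubechies et al., 2004). *Alternating Minimization* (AM) estimates $\nabla G$ by differentiating $F(\mathbf z_N,\mathbf D)$ with $\mathbf z_N$ held fixed. *Deep Dictionary Learning* (DDL) unrolls the algorithm (Gregor & LeCun, 2010) and also differentiates through $\mathbf z_N$.

For smooth strongly convex inner problems, Ablin et al. (2020) showed that automatic differentiation essentially squares the error. They called this *super-efficiency* and asked what happens for ISTA in dictionary learning. Malézieux et al. (2022) and Tolooshams & Ba (2022) obtained such a gain when the iterates have the correct support, where the problem is locally smooth. Outside the support, the Jacobian bound of Malézieux et al. allows errors to accumulate. Yet their experiments favor DDL well before the support is reached, and they leave this observation as an open problem.

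Other results on non-smooth differentiation concern a fixed instance, and either start after identification or have instance-dependent constants (Bertrand et al., 2022; Bolte et al., 2022; Grazzi et al., 2024). Analyses of the transient phase assume a quadratic or smooth iteration (Scieur et al., 2022; Mehmood et al., 2026). These results do not compare AM and DDL while the support is still changing.

We make this comparison in the Gaussian model used in the synthetic experiments of Malézieux et al. We let the dimension grow at fixed depth, so that every depth precedes identification. In Section 2, we prove that the limiting gradient error with $N$ layers, of which the last $K$ are differentiated, is

$$\rho^{\min(N+K,\;3N/2)+o(N)},$$

where $\rho\in(0,1)$ is the actual convergence rate of ISTA. This is both an upper and a lower bound. Section 3 treats the progress towards the true dictionary and the choice of $K$.

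The proofs use Gaussian conditioning (Bolthausen, 2014; Bayati & Montanari, 2011), in an operator form close to that of Yang (2020). Our scalar recursion is an instance of dynamical mean-field theory (Celentano et al., 2021; Gerbelot et al., 2024). Han (2024) also proves entrywise convergence of proximal gradient descent for smooth strongly convex penalties. The new work is to control the recursion at its exact long-time rate for the $\ell_1$ penalty, and to derive matching bounds for back-propagation.

## 2 Gradient estimation outside of the support

**Model.** Let $n,m\to\infty$ with $n/m\to\gamma\in(1,\infty)$. Let $\mathbf D,\mathbf D'$ be independent with i.i.d. $\mathcal N(0,1/m)$ entries. The current dictionary is $\mathbf D$. The true dictionary and the signal are

$$\mathbf D^\circ=\alpha\mathbf D+\sqrt{1-\alpha^2}\,\mathbf D',\qquad \mathbf y=\mathbf D^\circ\mathbf x^\circ+\mathbf b,\qquad \alpha\in(0,1].$$

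Equivalently, $\mathbf D$ is a rescaled Gaussian perturbation of $\mathbf D^\circ$. The code $\mathbf x^\circ$ has i.i.d. entries from a fixed law that has all moments and is not concentrated at $0$. The noise is $\mathbf b\sim\mathcal N(0,\sigma_0^2I)$ with $\sigma_0>0$. The code, noise and matrices are independent, and $\lambda>0$ is arbitrary. This covers Bernoulli–Gaussian codes of any density. As in the analysis of Malézieux et al., we consider one signal.

**Gradient estimates.** Let $ST$ denote soft-thresholding. The step $\eta_n=\|\mathbf D\|^{-2}$ is not differentiated. Starting from $\mathbf z_0=0$, ISTA computes

$$\mathbf r_k=\mathbf D\mathbf z_k-\mathbf y,\qquad \mathbf u_{k+1}=\mathbf z_k-\eta_n\mathbf D^\top\mathbf r_k,\qquad \mathbf z_{k+1}=ST_{\eta_n\lambda}(\mathbf u_{k+1}).\tag2$$

Let $S_k$ be the support of $\mathbf z_k$ and $\mathbf M_k$ the coordinate projection on it. Back-propagation computes

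$$\mathbf q_N=\mathbf M_N(\mathbf D^\top\mathbf r_N+\lambda\operatorname{sign}\mathbf z_N),\qquad \mathbf q_k=\mathbf M_k(I-\eta_n\mathbf D^\top\mathbf D)\mathbf q_{k+1}.\tag3$$

When truncated at depth $K\le N$ (Shaban et al., 2019), it returns

$$\mathbf g_{N,K}=\mathbf r_N\mathbf z_N^\top-\eta_n\sum_{k=N-K+1}^N\big(\mathbf r_{k-1}\mathbf q_k^\top+\mathbf D\mathbf q_k\mathbf z_{k-1}^\top\big).\tag4$$

AM corresponds to $K=0$ and DDL to $K=N$. The target is $\mathbf g^*=\nabla G(\mathbf D)=(\mathbf D\mathbf z^*-\mathbf y)\mathbf z^{*\top}$. We write $S^*$ for the support of $\mathbf z^*$. Limits in $n$ are in probability, and Appendix A contains the proofs.

**Proposition 2.1.** *For fixed $N\ge1$ and $0\le K\le N$, there are deterministic limits*

$$\tfrac1n\|\mathbf g_{N,K}-\mathbf g^*\|_F\to\mathcal E(N,K),\qquad \tfrac1n|S_N\triangle S^*|\to\pi_N ,$$

*and $\frac1n\|\mathbf g^*\|_F$ has a positive limit. Moreover, $\pi_N>0$ for every $N$.*

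Thus results that assume identification apply at no fixed depth. Our main theorem describes the error in this regime.

**Theorem 2.2.** *There is $\rho\in(0,1)$ such that, whenever $0\le K_N\le N$ and $K_N/N\to\kappa$,*

$$\lim_{N\to\infty}\mathcal E(N,K_N)^{1/N}=\rho^{\min(1+\kappa,\,3/2)} .$$

*In particular, $\mathcal E(N,N)=\mathcal E(N,0)^{3/2+o(1)}$. The limiting angle between $\mathbf g_{N,K_N}$ and $\mathbf g^*$ obeys the same law.*

DDL therefore outperforms AM beyond a depth that does not depend on the dimension, while the identification time tends to infinity. The theorem follows from the next three results.

**Study of the forward pass.** Let $x$ have the law of $\alpha x_1^\circ$, and set

$$\sigma^2=\sigma_0^2+(1-\alpha^2)\gamma\,\mathbb E[(x_1^\circ)^2],\qquad \eta=(1+\sqrt\gamma)^{-2}.$$

We use the following result of Bayati & Montanari (2012, Propositions 1.3–1.4 and Theorem 1.5). With $Z\sim\mathcal N(0,1)$ independent of $x$, there are $\tau,\theta>0$ such that

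$$\tau^2=\sigma^2+\gamma\,\mathbb E\big[(ST_\theta(x+\tau Z)-x)^2\big],\qquad \lambda=\theta(1-\beta),\qquad \beta=\gamma\,\mathbb P(|x+\tau Z|>\theta),\tag5$$

and $\frac1n\|\mathbf z^*\|^2\to\mathbb E[ST_\theta(x+\tau Z)^2]$. Note that $0<\beta<1$.

We write $X\lesssim Y$ if $X\le C_\epsilon e^{\epsilon N}Y$ for every $\epsilon>0$, uniformly in $N$ and in any other index between $0$ and $2N+1$.

**Proposition 2.3.** *The empirical law of the entries of $\mathbf z_N-\mathbf z^*$ converges, together with its second moment, to the law of a random variable $d_N$. There is a number $\rho$ with*

$$1-\eta(1-\sqrt\beta)^2\le\rho\le1-\eta(1-\sqrt\beta)^2\sigma^2/\tau^2$$

*such that $\|d_N\|_{L^p}^{1/N}\to\rho$ for every $p\in[2,\infty)$. Moreover, $\pi_N\lesssim\rho^N$.*

Since the rate does not depend on $p$, the error cannot concentrate on the coordinates where the support is wrong.

**Study of the backward pass.** Back-propagation turns out to reproduce the iterations that ISTA would have performed next.

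**Proposition 2.4.** *Uniformly in $K\le N$, $\ \lim_n\frac1n\|\mathbf g_{N,K}-\mathbf g_{N+K,0}\|_F\lesssim\rho^{3N/2}$.*

Informally, if the entries have error $\varepsilon$, then a fraction $\varepsilon$ of them lie on the wrong side of a threshold. Back-propagation fails to correct these entries, which leaves a mean square error $\varepsilon\cdot\varepsilon^2$. The next theorem shows that this loss always occurs.

**Theorem 2.5.** *Let $I_N$ be the complement of $S_1\cup\dots\cup S_N$, that is, the set of atoms that are never activated. Then*

$$\lim_n\tfrac1n\|\mathbf g^*_{:,I_N}\|_F=\rho^{3N/2+o(N)} .$$

This is a lower bound for every estimator that gives a zero gradient to these atoms. Such estimators include all the $\mathbf g_{N,K}$, as well as implicit differentiation on $S_N$ with an exact linear solve.

## 3 Consequences for approximate dictionary learning

**Progress towards the true dictionary.** The cosine between $\mathbf D$ and $\mathbf D^\circ$ measures recovery. Its derivative along $-\mathbf g$ is asymptotically $-\frac1n\langle\mathbf g,\mathbf D^\circ-\alpha\mathbf D\rangle$. For this quantity, the barrier at $3/2$ disappears.

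**Theorem 3.1.** *For $\mathbf H\in\{\mathbf D,\mathbf D^\circ\}$, the quantity $\frac1n\langle\mathbf g_{N,K}-\mathbf g^*,\mathbf H\rangle$ has a deterministic limit, whose absolute value is $\lesssim\rho^{N+K}$.*

Full unrolling thus estimates the first-order progress towards $\mathbf D^\circ$ with error at most $\rho^{2N-o(N)}$, as in a smooth problem. The limit is deterministic, so the statement also holds for the average over a mini-batch of any fixed size.

**Choice of the back-propagation depth.** By Theorem 2.2, each differentiated layer is worth one extra forward iteration until $K=N/2$. Differentiating the first half of the network does not improve the exponent in norm.

**Unrolling v. AM.** A forward layer and a backward layer each use one product with $\mathbf D$ and one with $\mathbf D^\top$. At equal depth, DDL has the better exponent. At an equal number of such products, it does not beat AM, which can run $N+K$ iterations. The exponents tie for $K\le N/2$, and AM wins when $K/N$ stays above $1/2$. Ablin et al. (2020) reached a related conclusion for smooth problems with linear convergence.

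## 4 Conclusion

Super-efficiency does not require support identification. For unrolled ISTA with Gaussian dictionaries, its exponent is exactly $3/2$ in norm and in angle, and at least $2$ in the direction of the true dictionary. The results take the dimension to infinity before the depth, and give no explicit depth at which DDL starts to win. They do not cover FISTA, structured dictionaries, the norm error of the population gradient, or the convergence of the outer optimization.

## References

- P. Ablin, G. Peyré, T. Moreau. Super-efficiency of automatic differentiation for functions defined as a minimum. ICML, 2020.
- M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Trans. Inf. Theory, 2011.
- M. Bayati, A. Montanari. The LASSO risk for Gaussian matrices. IEEE Trans. Inf. Theory, 2012. arXiv:1008.2581.
- Q. Bertrand et al. Implicit differentiation for fast hyperparameter selection in non-smooth convex learning. JMLR, 2022.
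- J. Bolte, E. Pauwels, S. Vaiter. Automatic differentiation of nonsmooth iterative algorithms. NeurIPS, 2022.
- E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm. Math. Phys., 2014.
- M. Celentano, C. Cheng, A. Montanari. The high-dimensional asymptotics of first order methods with random data. arXiv, 2021.
- I. Daubechies, M. Defrise, C. De Mol. An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. Comm. Pure Appl. Math., 2004.
- C. Gerbelot, E. Troiani, F. Mignacco, F. Krzakala, L. Zdeborová. Rigorous dynamical mean-field theory for stochastic gradient descent methods. SIAM J. Math. Data Sci., 2024.
- R. Grazzi, M. Pontil, S. Salzo. Nonsmooth implicit differentiation: deterministic and stochastic convergence rates. ICML, 2024.
- K. Gregor, Y. LeCun. Learning fast approximations of sparse coding. ICML, 2010.
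- Q. Han. Entrywise dynamics and universality of general first order methods. arXiv:2406.19061, 2024.
- J. Mairal, F. Bach, J. Ponce, G. Sapiro. Online dictionary learning for sparse coding. ICML, 2009.
- B. Malézieux, T. Moreau, M. Kowalski. Understanding approximate and unrolled dictionary learning for pattern recovery. ICLR, 2022.
- S. Mehmood, F. Knoll, P. Ochs. Understanding the curse of unrolling. arXiv:2602.19733, 2026.
- B. Olshausen, D. Field. Sparse coding with an overcomplete basis set: a strategy employed by V1? Vision Research, 1997.
- D. Scieur, G. Gidel, Q. Bertrand, F. Pedregosa. The curse of unrolling: rate of differentiating through optimization. NeurIPS, 2022.
- A. Shaban, C.-A. Cheng, N. Hatch, B. Boots. Truncated back-propagation for bilevel optimization. AISTATS, 2019.
- Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. JASA, 1967.
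- B. Tolooshams, D. Ba. Stable and interpretable unrolled dictionary learning. TMLR, 2022.
- D. Voiculescu, K. Dykema, A. Nica. *Free Random Variables*. AMS, 1992.
- G. Yang. Tensor programs III: neural matrix laws. arXiv, 2020.

## A Proofs of theoretical results

Bold symbols denote finite-dimensional objects, and plain symbols denote their limits. We set $a=\sqrt\gamma$ and $\rho_0=1-\eta(1-\sqrt\beta)^2$. Positive constants $c,C$ may change from line to line.

### A.1 Proof of Proposition 2.1

With $\mathbf x=\alpha\mathbf x^\circ$, we can write $\mathbf y=\mathbf D\mathbf x+\sigma_n\mathbf w$. Here $\mathbf w$ is standard Gaussian and independent of $(\mathbf D,\mathbf x)$, and $\sigma_n^2=\sigma_0^2+(1-\alpha^2)\|\mathbf x^\circ\|^2/m\to\sigma^2$. Recall that $\|\mathbf D\|\to1+a$.

**The limiting problem.** Let $\Omega$ be generated by $x$ and independent standard Gaussians $\omega_0,\omega_1,\dots$ Let $\mathcal H=L^2(\Omega)$, let $\mathcal G$ be the closed span of the $\omega_j$, and let $P$ be the projection on $\mathcal G$. Call a function *simple* if it is a Lipschitz function of finitely many of these variables.

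Choose an orthonormal basis $(\psi_j)_{j\ge1}$ of $\mathcal H$ made of simple functions, with $\psi_j$ depending only on $x,\omega_0,\dots,\omega_{j-1}$. To obtain one, apply Gram–Schmidt to a dense sequence, inserting enough functions of $\omega_0$ before each term. Define the isometry $V:\mathcal H\to\mathcal G$ by $V\psi_j=\omega_j$. Its range is orthogonal to $\omega_0$. Set

$$D=V+aP:\mathcal H\to\mathcal G,\qquad D^*s=V^*s+as,\qquad y=Dx+\sigma\omega_0/a .$$

Since $\|D\|\le1+a$, the operator $B=I-\eta D^*D$ satisfies $0\preceq B\preceq I$.

Let $F(z)=\frac12\|Dz-y\|^2+\lambda\mathbb E|z|$. Define $r_k,u_k,z_k,q_k$ and $g_{N,K}\in\mathcal G\otimes\mathcal H$ by (2)–(4), with step $\eta$ and $M_k=1_{\{z_k\ne0\}}$.

**The minimizer.** By (5), the map

$$\xi\mapsto aV\big(x-ST_\theta(x+\xi)\big)+\sigma\omega_0$$

preserves the sphere of radius $\tau$ in $\mathcal G$. For $\xi,\xi'$ on this sphere, the Hermite expansion at fixed $x$ and the inequality $1-t^k\le k(1-t)$ on $[-1,1]$ give

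$$\gamma\|ST_\theta(x+\xi)-ST_\theta(x+\xi')\|^2\le\beta\|\xi-\xi'\|^2.$$

The map is therefore a contraction. Let $\xi$ be its fixed point, and set

$$z^*=ST_\theta(x+\xi),\qquad S=\{z^*\ne0\},\qquad M=1_S .$$

Then $\gamma\mathbb P(S)=\beta$, $V^*\xi=a(x-z^*)$ and $\langle\xi,\omega_0\rangle=\sigma$. In particular, $\xi$ is not in the range of $V$. Gaussian integration by parts gives $Pz^*=\mathbb P(S)\xi$, so

$$r^*:=Dz^*-y=-(1-\beta)\xi/a,\qquad -D^*r^*=\lambda v^*,\qquad v^*:=(x+\xi-z^*)/\theta .$$

We have $v^*=\operatorname{sign}z^*$ on $S$ and $|v^*|<1$ almost surely on $S^c$. Hence

$$F(z)-F(z^*)=\tfrac12\|D(z-z^*)\|^2+\lambda\,\mathbb E\big[|z|-v^*z\big]\ge0.\tag6$$

Let $P'$ be the projection on $\mathcal G'=\mathcal G\ominus\mathbb R\xi$, whose elements are independent of $(x,\xi)$. For $v\in\mathcal H$, put $v_0=\mathbb E[v\mid x,\xi]$ and $v_1=v-v_0$. By Cauchy–Schwarz and (5),

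$$\|P'Vv\|^2=\|v\|^2-\frac{\gamma}{\tau^2}\langle v_0,x-z^*\rangle^2\ge\frac{\sigma^2}{\tau^2}\|v_0\|^2+\|v_1\|^2,\qquad a\|P'Mv\|\le\sqrt\beta\,\|v_1\|.\tag7$$

For the second bound, test against a unit $s\in\mathcal G'$ and use $\mathbb E[Mv_0s]=0$ and $\|Ms\|^2=\mathbb P(S)$. With $c_*=(1-\sqrt\beta)\sigma/\tau$, it follows that

$$\|P'Dv\|\ge c_*\|v\|-a\|P(1-M)v\| .\tag8$$

By (6) and (8), $z^*$ is the unique minimizer. Since the elements of $\mathcal G$ are Gaussian, Hölder's inequality also gives, for any event $E$,

$$\|Pv\|\le3^{1/4}\|v\|_{4/3},\qquad \|P1_Ev\|\le(3\mathbb P(E))^{1/4}\|v\|.\tag9$$

Set $g^*=r^*\otimes z^*$, $u^*=z^*+\eta\lambda v^*$, and

$$d_k=z_k-z^*,\qquad e_k=u_k-u^*,\qquad s_k=Dd_k,\qquad\text{so that}\quad e_{k+1}=Bd_k .$$

**A scalar recursion.** We define bounded random variables $(\Gamma_{kj})_{0\le j<k}$ and a deterministic unit lower triangular matrix $R=(I-a\mathbb E\Gamma)^{-1}$. They are specified by requiring that, for any input sequence $(h_k)$,

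$$t_0=0,\quad t_{k+1}=M_{k+1}\big(t_k-\eta(Rt)_k-\eta ah_k\big)\qquad\text{has solution}\quad t_k=\sum_{j<k}\Gamma_{kj}h_j .\tag{10}$$

This is an inductive definition, because row $k$ of $\Gamma$ only uses earlier rows of $R$. Let $\mathcal G_k=\operatorname{span}(\xi,s_0,\dots,s_{k-1})$ and $\mathcal F_k=\sigma(x,\mathcal G_k)$.

**Lemma A.1.** *Let $b_k=\langle s_k,\omega_0\rangle/\sigma$ and $Y_k=s_k+b_k(x-z^*)$. Then*

$$s_k=V(Rd)_k+b_k\xi,\qquad e_{k+1}=d_k-\eta(Rd)_k-\eta aY_k .\tag{11}$$

*Moreover, $d_k$ is $\mathcal F_k$-measurable, $s_k\notin\mathcal G_k$, and the law of $u_{k+1}$ given $\mathcal F_k$ is a non-degenerate Gaussian.*

*Proof.* Assume all claims for indices below $k$. At fixed $(x,\xi)$, they show that $d_k$ is a Lipschitz function of $(P's_j)_{j<k}$. They also show that $|u_j|\ne\eta\lambda$ almost surely for $1\le j\le k$. By the chain rule, the partial derivatives of this function are the $\Gamma_{kj}$. Integration by parts gives $P'd_k=\sum_{j<k}\mathbb E[\Gamma_{kj}]P's_j$. Hence

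$$s_k=Vd_k+aPd_k\equiv Vd_k+a\sum_{j<k}\mathbb E[\Gamma_{kj}]s_j\pmod{\mathbb R\xi}.$$

So $s_k-V(Rd)_k$ is a multiple of $\xi$, and pairing with $\omega_0$ identifies the coefficient. The second identity follows from $e_{k+1}=d_k-\eta V^*s_k-\eta as_k$.

By (11), $\mathcal G_k=\operatorname{span}(\xi,Vd_0,\dots,Vd_{k-1})$. As $\xi$ is not in the range of $V$, $s_k\in\mathcal G_k$ would imply $d_k\in\operatorname{span}(d_0,\dots,d_{k-1})$. This fails for $k=0$ because $z^*\ne0$. It fails for $k\ge1$ because, by the induction hypothesis, $d_k$ is not $\mathcal F_{k-1}$-measurable. Finally, $u_{k+1}+\eta as_k$ is $\mathcal F_k$-measurable, which gives the last claim. ∎

**Passage to the limit.** We construct independent standard Gaussian vectors $\boldsymbol\omega_j\in\mathbb R^n$, independent of $\mathbf x$, and orthonormal vectors $\mathbf w_j\in\mathbb R^m$. A simple function $f$ defines a vector $\mathbf f\in\mathbb R^n$ by entrywise evaluation at $(\mathbf x,\boldsymbol\omega_0,\dots)$. Write $\mathbf v\sim v$ if, for each $\epsilon>0$, some simple $f$ satisfies

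$$\|v-f\|\le\epsilon\qquad\text{and}\qquad \mathbb P(\|\mathbf v-\mathbf f\|>\epsilon\sqrt n)\to0.$$

Define $\sim$ between $\mathbb R^m$ and $\mathcal G$ in the same way, a finite sum $\sum t_j\omega_j$ being represented by $\sqrt n\sum t_j\mathbf w_j$. By the law of large numbers, inner products divided by $n$ converge to those of the limits. The relation is preserved by linear combinations with convergent coefficients and by entrywise Lipschitz maps.

Start with $\mathbf w_0=\mathbf w/\|\mathbf w\|$ and $\boldsymbol\omega_0=\sqrt m\,\mathbf D^\top\mathbf w_0$. At step $j\ge1$, the vector $\boldsymbol\psi_j$ is known. Let $\mathbf h_j$ be the $j$-th Gram–Schmidt vector of $\boldsymbol\psi_1,\dots,\boldsymbol\psi_j$, completed arbitrarily in degenerate cases. Then $\sqrt n\,\mathbf h_j\sim\psi_j$.

Given the past, the block of $\mathbf D$ orthogonal to the previous $\mathbf h_i$ and $\mathbf w_i$ still has i.i.d. $\mathcal N(0,1/m)$ entries. Reveal $\mathbf D\mathbf h_j$, and write its component orthogonal to the previous $\mathbf w_i$ as $\ell_j\mathbf w_j$. Its length $\ell_j$ tends to $1$. Then reveal

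$$\mathbf D^\top\mathbf w_j=\ell_j\mathbf h_j+\Pi_j\boldsymbol\omega_j/\sqrt m .$$

Here $\Pi_j$ projects orthogonally to $\mathbf h_1,\dots,\mathbf h_j$, and the remaining components of $\boldsymbol\omega_j$ are drawn independently.

Thus $\sqrt n\,\mathbf D^\top\mathbf w_j\sim D^*\omega_j$. Since $\mathbf D\boldsymbol\psi_j\in\operatorname{span}(\mathbf w_0,\dots,\mathbf w_j)$ and $D\psi_j\in\operatorname{span}(\omega_0,\dots,\omega_j)$, taking inner products gives $\mathbf D\boldsymbol\psi_j\sim D\psi_j$. By density and the bound on $\|\mathbf D\|$, the relation is preserved by $\mathbf D$ and $\mathbf D^\top$. Also $\mathbf y\sim y$.

By Lemma A.1, $u_k$ has no atom at $\pm\eta\lambda$. Masks and signs can therefore be approximated by Lipschitz functions, and the vectors they multiply by bounded simple functions. Hence all the vectors in (2)–(3) are related to their limits.

To treat $\mathbf z^*$, let $\mathbf z^\epsilon$ and $z^\epsilon$ minimize $F+\frac\epsilon2\|\cdot\|^2$ in the two settings. The corresponding proximal gradient maps contract by a dimension-free factor, so $\mathbf z^\epsilon\sim z^\epsilon$. Monotonicity of $\partial F$ gives $\langle\mathbf z^\epsilon,\mathbf z^*-\mathbf z^\epsilon\rangle\ge0$. With the result quoted at (5),

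$$\tfrac1n\|\mathbf z^*-\mathbf z^\epsilon\|^2\le\tfrac1n\|\mathbf z^*\|^2-\tfrac1n\|\mathbf z^\epsilon\|^2\to\|z^*\|^2-\|z^\epsilon\|^2 .$$

As $\epsilon\to0$, Tikhonov regularization converges strongly to the unique minimizer $z^*$. Hence $\mathbf z^*\sim z^*$.

The gradients are finite sums of rank-one matrices, so $\mathcal E(N,K)=\|g_{N,K}-g^*\|$, and $g^*\ne0$. Since $u^*$ has no atom at $\pm\eta\lambda$, we get $\pi_N=\mathbb P(M_N\ne M)$. This is positive by Lemma A.1. ∎

### A.2 Proof of Proposition 2.3

The convergence of empirical laws follows from $\mathbf z_N-\mathbf z^*\sim d_N$. Let $E_k=\{\operatorname{sign}z_k\ne\operatorname{sign}z^*\}$. For $k\ge1$, we have $\big||u^*|-\eta\lambda\big|\le|e_k|$ on $E_k$. As $x+\xi$ has a bounded density, $\mathbb P(||u^*|-\eta\lambda|\le t)\le Ct$. Markov's inequality and optimization in $t$ give

$$\mathbb P(E_k)\le C\|e_k\|_p^{p/(p+1)} .\tag{12}$$

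**Linear convergence.** The standard guarantees for proximal gradient descent show that $(d_k)$ is bounded and that $F(z_k)\to F(z^*)$. By (6), $Dd_k\to0$, and $(1-M)d_k\to0$ in probability. The latter sequence is bounded in $L^2$, so it tends to $0$ in $L^{4/3}$. Then (8) and (9) give $d_k\to0$, and (12) gives $\mathbb P(E_k)\to0$.

Since $d_k$ vanishes outside $S\cup E_k$, (8) and (9) now give $\|Dd_k\|\ge c_*\|d_k\|/2$ for large $k$. Therefore

$$\|d_{k+1}\|^2\le\|Bd_k\|^2\le\langle d_k,Bd_k\rangle\le(1-\eta c_*^2/4)\|d_k\|^2.$$

Thus $\rho:=\limsup\|d_k\|^{1/k}<1$, and $\mathbb P(E_k)\le C\delta^{2k}$ for some $\delta<1$.

**Stability of the scalar recursion.**

**Lemma A.2.** *For each $\zeta\in(\rho_0,1)$ there is $C$ such that, for all $\mu_k\in[0,1]$ and real $h_k$, the solution of*

$$t_0=h_0,\qquad t_{k+1}=\mu_{k+1}\big(t_k-\eta(Rt)_k\big)+h_{k+1}$$

*satisfies $|t_k|+|(Rt)_k|\le C\sum_{j\le k}\zeta^{k-j}|h_j|$.*

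*Proof.* We remove the memory by working in the full Fock space of free probability (Voiculescu et al., 1992),

$$\mathcal W=\bigoplus_{i\ge0}\mathcal H^{\otimes i}=\mathbb R\oplus L^2(\Omega;\mathcal W).$$

Write $v=(v^0,v')$ in this decomposition, and let $o=(1,0)$. Set $\Lambda v=\mathbb E[v']$. Then $\Lambda^*v$ has first component $0$, and its second component is the constant function $v$. Put

$$\hat D=I+a\Lambda,\qquad \hat B=I-\eta\hat D^*\hat D,\qquad \hat M_kv=(\mu_kv^0,M_kv').$$

Consider $v_0=h_0o$, $v_{k+1}=\hat M_{k+1}\hat Bv_k+h_{k+1}o$ and $w_k=\hat Dv_k$. We claim that $w_k=(Rv)_k$. If this holds below $k$, then for $j<k$,

$$v'_{j+1}=M_{j+1}(\hat Bv_j)'=M_{j+1}\big(v_j'-\eta(Rv')_j-\eta aw_j\big).\tag{13}$$

By (10), $v_k'=\sum_{j<k}\Gamma_{kj}w_j$. So $w_k=v_k+a\sum_{j<k}\mathbb E[\Gamma_{kj}]w_j$, which proves the claim. Taking first components shows that $v_k^0=t_k$ and $w_k^0=(Rt)_k$.

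We have $0\preceq\hat B\preceq I$. If $v'$ vanishes outside an event $U$, then $\|\hat Dv\|\ge(1-\sqrt{\gamma\mathbb P(U)})\|v\|$. Take $U=S\cup E_k\cup E_{k+1}$. The compression of $\hat B$ to these vectors has norm at most $\rho_0+o(1)$. Hence $\|v_{k+1}\|\le\zeta\|v_k\|+|h_{k+1}|$ for large $k$, and the same bound always holds with $1$ in place of $\zeta$. This gives

$$\|v_k\|+\|w_k\|\le C\sum_{j\le k}\zeta^{k-j}|h_j|.\qquad∎$$

Pointwise on $\Omega$, we have $d_k=\mu_ke_k$ for some $\mu_k\in[0,1]$. Also $\|Y_k\|_p\le C_p\|d_k\|$, because $s_k$ is Gaussian. Applying Lemma A.2 pointwise to (11) yields

$$\|e_{k+1}\|_p\le C_{p,\zeta}\Big(\zeta^k\|d_0\|_p+\sum_{j\le k}\zeta^{k-j}\|d_j\|\Big).\tag{14}$$

To use (14) at the rate $\rho$, we must show that $\rho\ge\rho_0$. This requires two lemmas.

**Lemma A.3.** *For each $j\ge1$ there is $d_j^\dagger\in\mathcal H$ with $\langle d_j^\dagger,d_k\rangle=1_{j=k}$ for all $k\ge0$.*

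*Proof.* By Borel–Cantelli, the events $\Omega_J=S^c\cap\{z_k=0\text{ for all }k>J\}$ increase to $S^c$ up to a null set. By Lemma A.1, we can choose $J\ge j$ with $\mathbb P(\Omega_J\cap\{z_j\ne0\})>0$. On $\Omega_J$ we have $d_k=z_k$, which vanishes unless $1\le k\le J$.

Suppose that $\sum_{k=1}^Jt_kz_k=0$ on $\Omega_J$, with deterministic coefficients and $t_j\ne0$. Considering the last nonzero term, we find an $i$ such that

$$\mathbb P\Big(t_iz_i\ne0,\ \sum_{k\le i}t_kz_k=0\Big)>0.$$

This is impossible, because the law of $z_i$ given $\mathcal F_{i-1}$ has no nonzero atom. So $1_{\Omega_J}z_j$ is outside the finite-dimensional span of the other $1_{\Omega_J}z_k$. A multiple of its component orthogonal to that span is the required vector. ∎

The second lemma is a classical argument of Perron type.

**Lemma A.4.** *Let $0\preceq A\preceq I$ and $v_{i+1}=Av_i+h_i$, where $\|h_i\|\le\epsilon\vartheta_0^i$ and $\vartheta_0<\vartheta$. Let $Q$ be the spectral projection of $A$ on $(\vartheta,1]$. Then there is $v_\infty$ in the range of $Q$ with*

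$$\|v_\infty-Qv_0\|\le\epsilon/(\vartheta-\vartheta_0),\qquad v_i=A^iv_\infty+O(\vartheta^i).$$

*Proof.* Take $v_\infty=Qv_0+\sum_{l\ge0}A^{-l-1}Qh_l$. Then $Qv_i-A^iv_\infty=-\sum_{l\ge i}A^{i-l-1}Qh_l=O(\vartheta_0^i)$. On the kernel of $Q$, the operator $A$ has norm at most $\vartheta$. ∎

**Proof that $\rho\ge\rho_0$.** By Lemma A.3 and (11), for $j\ge1$,

$$|R_{kj}|=|\langle d_j^\dagger,(Rd)_k\rangle|\le C_j\|d_k\|.\tag{15}$$

Choose $\zeta\in(\rho_0,1)$ with $\delta\zeta<\rho_0$, and any $\vartheta\in(\delta\zeta,\rho_0)$. Run the recursion in the proof of Lemma A.2 with $\mu_k=0$ and $h_k=1_{k=j}$. For $k>j$, we get $R_{kj}=w_k^0=a\langle\Lambda^*o,v_k\rangle$.

Apply Lemma A.2 pointwise to the scalar projections of (13), starting from a slightly smaller $\zeta$ to absorb a factor $k-j+1$. This shows that the $\mathcal W$-norms of $v_k'$ and $(\hat Bv_k)'$ are at most $C\zeta^{k-j}$ almost surely, with $C$ independent of $j$.

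Let $\hat Mv=(0,Mv')$, $\hat A=\hat M\hat B\hat M$ and $\phi=\hat M\Lambda^*o$. Since $M_k=M$ outside $E_k$,

$$v_{j+1}=-\eta a\phi+O(\delta^j),\qquad v_{k+1}=\hat Av_k+O\big(\delta^j(\delta\zeta)^{k-j}\big)\quad(k>j).$$

Lemma A.4 gives

$$R_{j+1+i,\,j}=a\langle\phi,\hat A^iv_\infty\rangle+O(\vartheta^i),\qquad \langle\phi,v_\infty\rangle=-\eta a\|Q\phi\|^2+O(\delta^j).$$

The vectors $\phi_i=(M/\sqrt{\mathbb P(S)})^{\otimes i}$, $i\ge1$, are orthonormal, and $\phi$ is a nonzero multiple of $\phi_1$. With the convention $\phi_0=0$, direct computation gives

$$\hat M\hat D^*\hat D\phi_i=(1+\beta)\phi_i+\sqrt\beta\,(\phi_{i-1}+\phi_{i+1}).$$

The spectral measure of this Jacobi matrix at $\phi_1$ is the semicircle law on $[(1-\sqrt\beta)^2,(1+\sqrt\beta)^2]$. So the spectral support of $\hat A$ at $\phi$ reaches $\rho_0$, and $Q\phi\ne0$.

For large $j$, the numbers $\langle\phi,\hat A^iv_\infty\rangle$ are therefore the moments of a nonzero signed measure on $(\vartheta,1]$. They cannot be $O(\vartheta^i)$. Otherwise its Stieltjes transform would extend analytically to $|z|>\vartheta$, and the measure would vanish. By (15), $\rho\ge\vartheta$. Letting $\vartheta\uparrow\rho_0$ proves the claim.

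**Conclusion.** We can now take $\zeta$ arbitrarily close to $\rho$ in (14). Together with (12) and Hölder's inequality for large $p$, this gives

$$\|e_k\|_p\lesssim\rho^k,\qquad \mathbb P(E_k)\lesssim\rho^k,\qquad \|1_{E_j}e_k\|\lesssim\rho^{k+j/2}.\tag{16}$$

The variables $d_k-Me_k$ and $(1-M)d_k$ are bounded in absolute value by $1_{E_k}|e_k|$. With $A=MBM$, we obtain $\|d_{k+1}-Ad_k\|\lesssim\rho^{3k/2}$. Fix $\vartheta\in(\rho^{3/2},\rho)$. By Lemma A.4,

$$d_k=A^kd_\infty+O(\vartheta^k)\tag{17}$$

for some $d_\infty$ whose spectral measure is carried by $(\vartheta,1]$. By the definition of $\rho$, we have $d_\infty\ne0$, and the top of its spectral support is $\rho$. Hence $\|d_k\|^{1/k}\to\rho$. Since $\|d_k\|\le\|d_k\|_p\le\|e_k\|_p$, the same holds in $L^p$. Finally, (8) gives $\rho\le\|A\|\le1-\eta c_*^2$, and $\pi_N\le\mathbb P(E_N)$. ∎

### A.3 Proof of Proposition 2.4

Let $\Delta_j=z_j-z_{j+1}$. For $j\ge1$, we have $u_j-u_{j+1}=B\Delta_{j-1}$ and $\Delta_j=\bar M_j(u_j-u_{j+1})$. Here $\bar M_j\in[0,1]$ can be taken equal to $M$ outside $E_j\cup E_{j+1}$. By (2) and (3),

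$$\eta q_N=M_N(z_N-u_{N+1}+\eta\lambda\operatorname{sign}z_N)=M_N(u_N-u_{N+1}).$$

We compare the backward step $k$ with the future forward step $2N-k$. Put $\varepsilon_k=\eta q_k-\Delta_{2N-k}$ for $1\le k\le N$, and $\varepsilon_{N+1}=0$. Then

$$\varepsilon_k=M_kB\varepsilon_{k+1}+\varphi_k,\qquad \varphi_k=(M_k-\bar M_{2N-k})(e_{2N-k}-e_{2N-k+1}).\tag{18}$$

The variable $\varphi_k$ vanishes outside $U_k=E_k\cup E_{2N-k}\cup E_{2N-k+1}$. By (16) and $\|M_kB\|\le1$,

$$\mathbb P(U_k)\lesssim\rho^k,\qquad\|\varphi_k\|\lesssim\rho^{2N-k/2},\qquad \|\varepsilon_k\|\le\sum_{j=k}^N\|\varphi_j\|\lesssim\rho^{3N/2}.\tag{19}$$

Define $Tv=r^*\otimes v+Dv\otimes z^*$, and let sums run over $N-K<k\le N$. Telescoping gives $d_N-\eta\sum q_k=d_{N+K}-\sum\varepsilon_k$. Expanding (4) around $(r^*,z^*)$, we find

$$g_{N,K}-g^*=Td_{N+K}-\sum T\varepsilon_k+W,\tag{20}$$

where

$$W=s_N\otimes d_N-\eta\sum\big(s_{k-1}\otimes q_k+Dq_k\otimes d_{k-1}\big).$$

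Since $\|q_k\|\lesssim\rho^{2N-k}+\|\varepsilon_k\|$, the nuclear norm of $W$ satisfies

$$\|W\|_*\lesssim\rho^{2N}+\sum\rho^k\|\varepsilon_k\|.\tag{21}$$

Consequently,

$$\|g_{N,K}-g^*-Td_{N+K}\|\lesssim\rho^{3N/2}.\tag{22}$$

The proposition follows, because $g_{N+K,0}-g^*=Td_{N+K}+s_{N+K}\otimes d_{N+K}$. ∎

### A.4 Proof of Theorem 2.5

By A.1, the limit equals $\|r^*\|\,\|z^*1_{\{z_1=\dots=z_N=0\}}\|$. The columns of $\mathbf g_{N,N}$ indexed by $I_N$ vanish, so the limit is at most $\mathcal E(N,N)$. This is $\lesssim\rho^{3N/2}$ by (22).

For the lower bound, we construct an event on which $z^*$ is slightly positive while all the iterates stay at zero.

**Step 1: the operator $X=P'D$ is bounded below on $\mathcal T=\overline{\operatorname{span}}\{d_k:k\ge0\}$.**

Take $J$ large, $E=\bigcup_{k\ge J}E_k$ and $U=S\cup E$. Then

$$\mathcal T\subset L^2(U)+\operatorname{span}(d_0,\dots,d_{J-1}).$$

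By (8) and (9), $X$ is bounded below on $L^2(U)$. It therefore suffices to prove injectivity on this finite-dimensional extension. By Lemma A.1, $X$ is injective on $\operatorname{span}(d_0,\dots,d_{J-1})$. So it is enough to show that every $v\in L^2(U)$ with $Dv\in\mathcal G_J$ lies in that span.

Let $P''$ be the projection on $\mathcal G\ominus\mathcal G_J$, so that $P''Vv=-aP''v$. Put $v_1=v-\mathbb E[v\mid\mathcal F_J]$. The elements of $V^*\mathcal G_J$ are $\mathcal F_J$-measurable, hence

$$\|P''Vv\|\ge\operatorname{dist}(v,V^*\mathcal G_J)\ge\|v_1\|.$$

The projection $P''$ annihilates $\mathcal F_J$-measurable variables. As in (7), $a\|P''Mv\|\le\sqrt\beta\|v_1\|$.

To treat $(1-M)v$, let $U'=\{\mathbb P(U\mid\mathcal F_J)>1/2\}$ and $v_2=v-1_{U'}\mathbb E[v\mid\mathcal F_J]$. Outside $U'$, Cauchy–Schwarz gives $\mathbb E[v\mid\mathcal F_J]^2\le\frac12\mathbb E[v^2\mid\mathcal F_J]$. So $\|v_2\|\le\sqrt2\|v_1\|$. The variable $(1-M)v_2$ vanishes outside $E\cup(U'\setminus S)$, which has probability at most $3\mathbb P(E)$. Since $P''(1-M)v=P''(1-M)v_2$, (9) yields

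$$\|v_1\|\le\big(\sqrt\beta+C\,\mathbb P(E)^{1/4}\big)\|v_1\|.$$

For $J$ large this forces $v_1=0$. Then $P''v=0$, so $Vv\in\mathcal G_J$, and $v\in\operatorname{span}(d_0,\dots,d_{J-1})$ as required.

By duality, for each $f\in\mathcal H$ there is $h\in\mathcal G'$ such that

$$\|h\|\le C\|f\|,\qquad\langle Xd_k,h\rangle=\langle d_k,f\rangle\quad\text{for all }k\ge0.\tag{23}$$

**Step 2: the normalized errors move slowly.**

Let $\tilde d_k=A^kd_\infty$, $\hat d_k=\tilde d_k/\|\tilde d_k\|$ and $\nu_j=\langle d_\infty,A^jd_\infty\rangle$. All the inner products $\langle\hat d_k,\hat d_l\rangle$ are nonnegative. By Cauchy–Schwarz, the ratios $\varrho_j=\nu_{j+1}/\nu_j\in[\vartheta,1]$ are nondecreasing. Therefore

$$\sum_k\|\hat d_{k+1}-\hat d_k\|^2=2\sum_k\Big(1-\sqrt{\varrho_{2k}/\varrho_{2k+1}}\Big)\le\sum_k\log\frac{\varrho_{2k+1}}{\varrho_{2k}}<\infty .$$

The path $(\hat d_k)_{k<N}$ thus has length at most $C\sqrt N$. For $\epsilon\le1$, it splits into at most $C\sqrt N/\epsilon$ blocks of diameter at most $\epsilon$.

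Take $\epsilon=1$, so that inner products within a block are at least $1/2$. The squared norm of a convex combination of the $\hat d_k$ is at least half the sum of its squared block weights, hence at least $cN^{-1/2}$. Normalizing the point of minimal norm in the convex hull gives a unit vector $f^\sharp_N$ with

$$\langle\hat d_k,f^\sharp_N\rangle\ge cN^{-1/4}\qquad(k<N).$$

**Step 3: a functional that is positive on all the errors.**

Fix $\vartheta_1\in(\vartheta,\rho)$. The vector $d_0$ is not an eigenvector of $A$, since $Ad_0=Me_1$ is not $\mathcal F_0$-measurable. So, for small $\epsilon$, its spectral projection $f^0$ on $\{|t-\rho|\ge\epsilon\}$ is nonzero. By (17),

$$\langle d_0,f^0\rangle>0,\qquad \langle d_k,f^0\rangle=O\big(\max(\rho-\epsilon,\vartheta)^k\big),\qquad \langle d_k,d_\infty\rangle=\rho^{k+o(k)} .$$

Add a small positive multiple of $d_\infty$ to $f^0$. The result pairs positively with $d_0$, and its pairing with $d_k$ exceeds $\vartheta_1^k$ for large $k$. Correcting the finitely many other indices with Lemma A.3 gives $f^\flat$ such that $\langle d_k,f^\flat\rangle\ge c\vartheta_1^k$ for all $k\ge0$.

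Set $f_N=c_1(f^\flat+c_2f_N^\sharp)$, with small constants $c_1,c_2>0$. Then $\|f_N\|\le C$. By (17), the numbers $\ell_k=\langle d_k,f_N\rangle$ satisfy

$$c\big(\vartheta_1^k+N^{-1/4}\|\tilde d_k\|\big)\le\ell_k\le\frac{\lambda}{2a}\qquad(k<N).\tag{24}$$

**Step 4: a small-ball estimate.** We claim that

$$\mathbb P\big(|Xd_k|\le\ell_k/2\text{ for all }k<N\big)\ge e^{-o(N)}.\tag{25}$$

Use $O(N^{5/6})$ blocks of diameter at most $N^{-1/3}$, and let $[k]$ be a representative of the block of $k$. For small $c$, the event in (25) holds as soon as, for all $k<N$,

$$|X(d_k-\tilde d_k)|\le c\vartheta_1^k,\qquad |X\hat d_{[k]}|\le cN^{-1/4},\qquad |X(\hat d_k-\hat d_{[k]})|\le cN^{-1/4}.$$

Šidák's inequality (1967) states that $\mathbb P(\bigcap_i\{|Z_i|\le t_i\})\ge\prod_i\mathbb P(|Z_i|\le t_i)$ for centered jointly Gaussian variables. We apply it to the three families.

- In the first, the standard deviations are $O(\vartheta^k)$, so the product is bounded below.
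- The second has $O(N^{5/6})$ distinct events, each of probability at least $cN^{-1/4}$.
- In the third, each event has probability at least $1-2e^{-cN^{1/6}}$.

This proves (25).

**Step 5: the iterates stay at zero.**

Let $\delta_N=c_3N^{-1/4}\|\tilde d_N\|=\rho^{N+o(N)}$, with $c_3$ small. For a fixed large $C_0$, the event

$$\{|x|\le C_0,\ \delta_N\le z^*\le2\delta_N\}$$

has probability at least $c\delta_N$. Condition on values $(\bar x,\bar\xi,\bar z)$ of $(x,\xi,z^*)$ in this event. This leaves the joint law of the elements of $\mathcal G'$ unchanged, and

$$Y_k=Xd_k+\langle d_k,f'\rangle,\qquad f'=D^*\big(\bar\xi\,\xi/\tau^2+(\bar x-\bar z)\,\omega_0/\sigma\big),\qquad\|f'\|\le C .$$

Apply (23) to $f_N-f'$. By the Cameron–Martin formula and Jensen's inequality, translating a symmetric event by $h$ multiplies its Gaussian probability by at least $e^{-\|h\|^2/2}$. With (25), we get

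$$\ell_k/2\le Y_k\le3\ell_k/2\quad\text{for all }k<N$$

with conditional probability at least $e^{-o(N)}$, uniformly in the conditioning values.

On this event, suppose that $z_0=\dots=z_k=0$ with $k<N$. Then $d_j=-z^*$ for $j\le k$, and $u^*=z^*+\eta\lambda$. So (11) gives

$$u_{k+1}=\eta\Big(\lambda+z^*\sum_{j\le k}R_{kj}-aY_k\Big).$$

The row sums of $R$ are bounded, by Lemma A.2 with $\mu_k=0$ and $h_k=1$. For small $c_3$, (24) shows that the middle term is at most $a\ell_k/2$ in absolute value. Hence $0\le u_{k+1}\le\eta\lambda$ and $z_{k+1}=0$. By induction, $z_1=\dots=z_N=0$. Therefore

$$\mathbb E\big[(z^*)^2;\ z_1=\dots=z_N=0\big]\ge c\,\delta_N^3e^{-o(N)}=\rho^{3N+o(N)}.\qquad∎$$

### A.5 Proof of Theorem 2.2

We first show that

$$\operatorname{dist}(Tv,\mathbb Rg^*)\ge c\|v\|.\tag{26}$$

Projecting the second tensor factor orthogonally to $z^*$ bounds the left side below by $\|r^*\|\operatorname{dist}(v,\mathbb Rz^*)$. It remains to check that it is nonzero at $v=z^*$. We have $Tz^*=(r^*+Dz^*)\otimes z^*$. The first factor lies in $Vz^*+\mathbb R\xi$, so it is not a multiple of $r^*\in\mathbb R\xi$. This proves (26).

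By Proposition 2.3, both $\|Td_{N+K}\|$ and the distance from $Td_{N+K}$ to $\mathbb Rg^*$ equal $\rho^{N+K+o(N)}$.

If $\kappa<1/2$, this term dominates the error in (22), which proves the result for the norm and the angle.

If $\kappa\ge1/2$, (22) gives the upper bound $\rho^{3N/2+o(N)}$ for both. Every multiple of $\mathbf g_{N,K}$ has zero columns on $I_N$. Theorem 2.5 therefore gives $\operatorname{dist}(g^*,\mathbb Rg_{N,K})\ge\rho^{3N/2+o(N)}$, which proves both lower bounds. ∎

### A.6 Proof of Theorem 3.1

**The limits.** Let $\mathbf s\sim s$ and $\mathbf v\sim v$ be functions of $(\mathbf D,\mathbf x,\mathbf w)$. Then $\frac1n\langle\mathbf s\mathbf v^\top,\mathbf D\rangle\to\langle s,Dv\rangle$. Given $(\mathbf D,\mathbf x,\mathbf w)$, the matrix $\mathbf D'$ is Gaussian, with mean $\sqrt{1-\alpha^2}\,\mathbf w\mathbf x^{\circ\top}/(m\sigma_n)$ and covariance at most $I/m$. Hence

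$$\tfrac1n\langle\mathbf s\mathbf v^\top,\mathbf D^\circ\rangle\to\alpha\langle s,Dv\rangle+\frac{(1-\alpha^2)a}{\alpha\sigma}\langle s,\omega_0\rangle\langle v,x\rangle .$$

Both limits are linear functionals of $s\otimes v$ that are bounded for the nuclear norm.

Let $\mathcal V_0=\operatorname{span}(x,\xi,z^*)$ and $\mathcal V=\mathcal V_0+B\mathcal V_0$. This finite-dimensional space contains $D^*r^*$, $D^*Dz^*$, $x$, and

$$D^*\omega_0=\frac a\sigma\big(D^*D(z^*-x)-D^*r^*\big).$$

So each functional maps $Tv$ to $\langle f,v\rangle$ for some $f\in\mathcal V$. By (20) and (21), it suffices to prove

$$|\langle f,\varepsilon_k\rangle|\lesssim\rho^{2N}\quad(f\in\mathcal V,\ \|f\|\le1),\qquad\|\varepsilon_k\|\lesssim\rho^{2N-k/2}.\tag{27}$$

**Two operator bounds.** First, for every finite $p$,

$$\sup_{i\ge0}\|(BM)^if\|_p\le C_p\|f\|\qquad(f\in\mathcal V).\tag{28}$$

To see this, consider the linear recursion $e_{i+1}=Bd_i$, $d_{i+1}=Me_{i+1}$, started from any $d_0\in\mathcal V_0$. Define $R$ by (10) with every mask equal to $M$. The proof of (11) applies and needs no non-degeneracy, since $d_i$ is now affine in the Gaussian variables at fixed $(x,\xi)$. The proofs of Lemma A.2 and (14) apply unchanged. As $\|d_i\|\le\|d_0\|$, we get $\|(BM)^iBd_0\|_p\le C_p\|d_0\|$. The same argument started from $Md_0$ bounds $(BM)^{i+1}d_0$. These two cases give (28).

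Second, let $\tilde D=V+aP'$ and $\tilde B=I-\eta\tilde D^*\tilde D$. Then $0\preceq\tilde B\preceq I$. The difference $B-\tilde B$ is self-adjoint, with range in $\operatorname{span}(\xi,x-z^*)\subset\mathcal V$. By (7) and (9), $\|\tilde DM_jv\|\ge(1-\sqrt\beta-o(1))\|M_jv\|$. Therefore

$$\|\tilde BM_j\|^2=\|M_j\tilde B\|^2\le\rho_0+o(1)\le\rho+o(1)\qquad(j\to\infty).\tag{29}$$

**Proof of (27).** Set $v_k=f$ and $v_{j+1}=BM_jv_j$ for $j\ge k$. By (18),

$$\langle f,\varepsilon_k\rangle=\sum_{j=k}^N\langle v_j,\varphi_j\rangle .$$

Write $v_{j+1}=\tilde BM_jv_j+h_j$, where $h_j\in\mathcal V$ and $\|h_j\|\le C$. Define $\bar v_k=f$ and $\bar v_{j+1}=\tilde BM\bar v_j+h_j$. Then $\|\bar v_j\|\le CN$. Moreover, $\bar v_{j+1}-BM\bar v_j$ lies in $\mathcal V$ and has norm at most $CN$. So (28) gives $\|\bar v_j\|_p\le C_pN^2$. Next,

$$v_{j+1}-\bar v_{j+1}=\tilde BM_j(v_j-\bar v_j)+\tilde B(M_j-M)\bar v_j .$$

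By (16) and Hölder's inequality, the last term has norm $\lesssim\rho^{j/2}$. By (29), $\|v_j-\bar v_j\|\lesssim\rho^{j/2}$. Since $\mathbb P(U_j)\lesssim\rho^j$, it follows that $\|1_{U_j}v_j\|\lesssim\rho^{j/2}$. With (19),

$$|\langle v_j,\varphi_j\rangle|\lesssim\rho^{j/2}\rho^{2N-j/2}=\rho^{2N},$$

which proves the first bound in (27).

That bound implies $\|(B-\tilde B)\varepsilon_{k+1}\|\lesssim\rho^{2N}$. Hence (18) and (19) give $\|\varepsilon_k-M_k\tilde B\varepsilon_{k+1}\|\lesssim\rho^{2N-k/2}$. By (29),

$$\|\varepsilon_k\|\lesssim\sum_{j=k}^N\rho^{(j-k)/2}\rho^{2N-j/2}\lesssim\rho^{2N-k/2},$$

which is the second bound. ∎
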